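# The Price of Unknown Provenance: A Universal Scaling Law for Model Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data is known to flatten the scaling laws of particular learners in particular models. We ask how much of this loss is unavoidable. A fraction $\pi\le 1/2$ of a stream of documents is human, the rest comes from arbitrary unknown generators, and no document is labelled. For every prior on the human distribution, we determine the best achievable excess cross-entropy up to absolute constants. It equals the clean scaling law, in the number of human documents, plus an explicit plateau. The plateau does not depend on the number of generations and is at most $\log(e/\pi)$ nats per document. For Zipf data in short documents, no learner escapes the plateau found by Dohmatob et al. (2024). In long documents, moving the optimal scaling curve requires a ratio of synthetic to human data that is exponential in the document length. We also show that the law can fail without timestamps, and that attaining it can be computationally hard.

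## 1 Introduction

Future language models will be trained on text that was largely written by earlier ones. Their developers will not know which documents are synthetic, which models wrote them, or how they were decoded and selected. Human writing will still be present, as an unmarked minority.

**Scaling Laws.** On clean data, excess test cross-entropy typically falls as a power of the sample size (Kaplan et al., 2020). Hutter (2021) derived such a law from heavy tails: if contexts have Zipf frequencies $z_i\propto i^{-\beta}$, the exponent is $c=1-1/\beta$.

**Model Collapse.** Training on generated data can degrade a model (Shumailov et al., 2024). Dohmatob et al. (2024) described this as a change of scaling law. If a generator was trained on $T_0$ samples, then a Hutter model trained on $T$ of its outputs has error of order
$$T^{-c}+T_0^{-c}. \tag{1}$$
With deterministic labels, they showed that a fraction $\pi$ of human data eventually ends the plateau. Their theorems fix the learner and the way the generator distorts the tail, and they study perplexity experimentally. This leaves the general question open:

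> *What is the best scaling law that any learner can achieve once most of its data is synthetic?*

**Summary of Main Contributions.** Let $E^\star$ be the smallest excess cross-entropy per document that a learner can guarantee against all generators. Let $E_{clean}$ be the optimum when the synthetic documents are removed for free.

***(1) A Universal Double Scaling Law.*** For every prior, every corpus size and every $\pi\le1/2$,
$$E^\star\asymp E_{clean}+\Phi(\pi), \tag{2}$$
with absolute constants (Theorem 2.1). Roughly, $\Phi(\pi)$ is the loss of the last model trained on clean data, capped at $\log(1/\pi)$ nats on each document. In the upper bound, $E_{clean}$ has coefficient one.

***(2) Mitigation over Any Number of Generations.*** A small change to Bayes' rule attains (2). It needs no detector, no watermark and no access to the generators, which may be retrained at every step (Section 3).

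***(3) Document Length as a Scaling Resource.*** Consider Zipf or kernel data, with $n_0$ tokens from before the AI era, $n$ new human tokens hidden in the stream, and documents of $L$ tokens. The optimal loss per token is (Theorem 4.1)
$$\frac{E^\star}{L}\asymp (n_0+n)^{-c}+\min\Big\{n_0^{-c},\ \frac{\log(1/\pi)}{L}\Big\}. \tag{3}$$

***(4) Timestamps and Compute.*** The general law fails if the order of arrival is lost. Under a standard cryptographic assumption, it also fails for polynomial-time learners. For kernel data and noisy Zipf data at fixed $\pi$, neither obstacle arises (Section 5).

**Related Work.** Most theory of model collapse analyzes a given learner. This includes the plateaus of Dohmatob et al. (2025), the stability results of Gerstgrasser et al. (2024) and Barzilai and Shamir (2025), and the slowed exponents of Wang et al. (2026) and Turgeman and Tirer (2026). The closest bounds over all estimators are those of Kanabar and Gastpar (2026a,b). They treat a finite alphabet and take the generator to be the learner's own previous estimate. There is then no plateau, and the effective sample size is $\pi^2T$ in most regimes. Our generators are unknown. They create a plateau, but above it the effective sample size is $\pi T$.

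For a minority of outliers, Chen et al. (2016) bound the risk by a clean rate plus a modulus of continuity. A majority of outliers is the subject of list-decodable learning (Charikar et al., 2017), where hiding the truth among $1/\pi$ decoys is a standard argument. Qiao and Valiant (2018) and Das et al. (2023) show, for specific problems, that long batches limit an adversary.

Our update is a variant of Soft-Bayes (Orseau et al., 2017). Theorem 3.2 is a direct application of specialist experts (Freund et al., 1997; Chernov and Vovk, 2009). To our knowledge, the two-sided law (2) and its consequence (3) are new. The new steps in the proof are a comparison with the clean learner that loses no constant factor (Lemma A.2) and a stratified decoy construction (Appendix B).

## 2 A General Model of a Polluted Corpus

Documents lie in a standard Borel space. Distributions are written as densities with respect to a fixed $\sigma$-finite measure, and logarithms are natural.

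The human distribution $p$ is drawn from a prior $\mu$ known to the learner. If everyone has access to a corpus from before the AI era, take $\mu$ to be the posterior given that corpus. The best model trained on it and its error are
$$q_0:=\int p'\,d\mu(p'),\qquad E_0:=\mathbb E\,\mathrm{KL}(p\|q_0).$$
Our only assumption on $\mu$ is that $E_0<\infty$.

At each time $t=1,\dots,T$:

1. The learner chooses a model $q_t$ from the documents $x_1,\dots,x_{t-1}$.
2. The *ecosystem* chooses a generator $g_t$. It may use $p$, the models $q_1,\dots,q_t$, all earlier documents and their provenance, and private randomness.
3. A fresh coin is tossed. With probability $\pi$, the document $x_t$ is a fresh draw from $p$. Otherwise it is drawn from $g_t$. The learner sees $x_t$ but not the coin.

This covers tail cutting, temperature scaling, hallucination, curation, paraphrase, and any number of interacting generators. The test error is
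$$E_{test}:=\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{KL}(p\|q_t).$$
By convexity, the single model $T^{-1}\sum_tq_t$ has error at most $E_{test}$. For documents of $L$ tokens, $\mathrm{KL}(p\|q)/L$ is the usual excess next-token loss on human text. We set
$$E^\star:=\inf_{\text{learners}}\ \sup_{\text{ecosystems}}E_{test}.$$
The benchmark $E_{clean}$ is the smallest test error of a learner that sees only the coins and the human documents. The Bayes predictive distribution attains it. We write $N:=\pi T$.

### 2.1 Which Errors Are Permanent?

Define
$$S(\eta):=\mathbb E\,\mathrm{KL}\big(p\,\|\,\eta p+(1-\eta)q_0\big),\qquad \Phi(\pi):=\inf_{0<\lambda\le1}\big\{S(\pi\lambda)+\lambda\big\}. \tag{4}$$
The first quantity is an averaged skew divergence (Lee, 1999). For $\eta\le1/2$, a human document $x$ contributes to it, up to an additive $\log2$,
$$\min\Big\{\log\frac{p(x)}{q_0(x)},\ \log\frac1\eta\Big\}.$$
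So $S(\pi)$ is the loss of $q_0$, capped at $\log(1/\pi)$.

When $q_0$ errs only on rare documents, the ecosystem can concentrate on imitating those, and the cap must be raised. This is the role of $\lambda$. For example, suppose a document reveals a very long random secret with probability $\delta$ and is otherwise blank. Then $S(\pi)\approx\delta\log(1/\pi)$, whereas $\Phi(\pi)\approx\delta\log(e/(\pi\delta))$.

Taking $\lambda\to0$ or $\lambda=1$ in (4) gives
$$\Phi(\pi)\le\min\{E_0,\ \log(e/\pi)\}. \tag{5}$$

### 2.2 A Universal Double Scaling Law

**Theorem 2.1.** *The following hold for every prior $\mu$, every $T\ge1$ and every $\pi\in(0,1/2]$.*

***(A) At Every Scale.***
$$\max\{E_{clean},\ \Phi(\pi)/100\}\ \le\ E^\star\ \le\ E_{clean}+18\,\Phi(\pi).$$

***(B) The Plateau to Within Three Nats.***
$$\max\{E_{clean},\ S(\pi)-0.5\}\ \le\ E^\star\ \le\ E_{clean}+S(\pi)+2.1 .$$

***(C) Well-Trained Generators Cause Collapse.*** *Let $K=\lfloor1/\pi\rfloor$. There is a fixed mixture of $q_0$ and $K-1$ independent draws from $\mu$ against which every learner, at every time, has expected error at least $S(1/K)\ge S(\pi)-0.5$.*

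Thus synthetic data leaves the optimal scaling curve intact until the curve reaches the plateau, and no amount of further data guarantees progress beyond it. The generator in (C) has no special knowledge of $p$. It consists of Bayesian models trained on the old corpus.

The range of $\pi$ cannot be enlarged. If $\pi>1/2$ and $p$ is one of two point masses, a smoothed majority vote drives the error to zero, although $\Phi(\pi)>0$.

The theorem also has a version without a prior.

**Corollary 2.2 (Every Model Class).** *Let $\mathcal P$ be a compact set of distributions on a finite set of documents. Define $E^\star$ and $E_{clean}$ by the worst case over $p\in\mathcal P$. Then (A) holds with*
$$\Phi(\pi)=\inf_{q,\ 0<\lambda\le1}\ \sup_{p\in\mathcal P}\Big\{\mathrm{KL}\big(p\,\|\,\pi\lambda p+(1-\pi\lambda)q\big)+\lambda\Big\}.$$

The upper bounds are proved in Appendix A, and the lower bounds and the corollary in Appendix B.

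## 3 Mitigating Model Collapse via Lenient Updates

### 3.1 The Lenient Bayes Algorithm

Bayes' rule multiplies the weight of a candidate $p'$ by $p'(x_t)$, so one synthetic document can eliminate the truth. We limit how much weight a candidate can lose in one step, while still allowing large gains.

Fix $\lambda,\varepsilon>0$, start from $\mu_1=\mu$, and set
$$h_t=q_0+\lambda\int p'\,d\mu_t(p'),\qquad q_t=\frac{h_t}{1+\lambda},\qquad d\mu_{t+1}(p')\propto\Big(1+\frac{\varepsilon\,p'(x_t)}{h_t(x_t)}\Big)d\mu_t(p'). \tag{6}$$
The update is skipped if $h_t(x_t)\in\{0,\infty\}$.

The guarantee holds for each $p$ separately. Let $E_{test}(p)$ and $E_{clean}(p)$ be the errors, given $p$, of (6) and of the clean Bayes learner with prior $\mu$.

**Proposition 3.1.** *Run (6) with any density $q_0$ that is positive $p$-almost surely. Put $\bar\omega:=\mathbb E_{x\sim p}[\varepsilon p/(q_0+\varepsilon p)]$. Against every ecosystem,*
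$$E_{test}(p)\le E_{clean}(p)+\mathbb E_{x\sim p}\log\frac{p}{q_0+\varepsilon p}+\min\Big\{\bar\omega,\frac1e\Big\}+\log(1+\lambda)+\frac{\varepsilon}{\pi\lambda}.$$

The choice $\varepsilon=(\pi\lambda)^2$ gives (A), and $(\lambda,\varepsilon)=(1,\pi)$ gives (B). If the learner knows only a lower bound $\pi'\le\pi$, the upper bound in (A) holds with $\Phi(\pi')$.

### 3.2 Arbitrary Training Algorithms

The cap $\log(e/\pi)$ needs neither a prior nor a well-specified model.

**Theorem 3.2.** *Let $\mathcal A$ be any algorithm mapping datasets to densities. Let $E_{\mathcal A}(p)$ be its test error when it is trained on the human documents only. There is a learner that does not see provenance and satisfies, for every $p$ and every ecosystem,*
$$E_{test}(p)\le E_{\mathcal A}(p)+\log(e/\pi).$$

With $L=4096$ and one human document per million, the penalty is below $0.004$ nats per token.

**Multiple Generations.** No bound above depends on how often the generators are retrained. The upper bounds also allow deterministic fractions $\pi_t$ with average $\pi$, provided errors are averaged over time with weights $\pi_t/N$. The proofs are unchanged. In particular, if the corpus grows like any power of $N$, the penalty is $O(\log N)$ nats per document.

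## 4 Tailed Models: A Scaling Law in Document Length

Fix $\beta>1$ and $c=1-1/\beta$. A document consists of $L$ tokens that are i.i.d. given an unknown parameter $\theta$.

**Tailed Bigrams.** A token is a pair $(i,y)$. The context $i$ has known probability $z_i\propto i^{-\beta}$, and the label $y$ has law $\theta_i$ on a finite set $\mathcal Y$. The $\theta_i$ are i.i.d. from any law $\nu$ that is not a point mass. Deterministic labels give Hutter's model. Randomly permuted Zipf weights give a finite-label version of the Hutter++ data of Dohmatob et al. (2024).

**Kernel Model.** A token is the sequence $(\theta_i+\zeta_i)_{i\ge1}$, where the $\theta_i\sim\mathcal N(0,i^{-\beta})$ are independent and the $\zeta_i$ are fresh standard Gaussians. This is the sequence form of kernel regression with a power-law spectrum.

Let $\mu$ be the posterior given $T_0\ge1$ clean public documents, and average all errors over those documents. Put $n_0=T_0L$ and $n=\pi TL$.

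**Theorem 4.1.** *In both models, for all $T_0,T,L\ge1$ and $\pi\le1/2$,*
$$\frac{E^\star}{L}\asymp(n_0+n)^{-c}+\min\Big\{n_0^{-c},\ \frac{\log(1/\pi)}L\Big\}.$$
*The constants depend only on $\beta$ and, for bigrams, on $\mathcal Y$ and $\nu$. The generator of Theorem 2.1(C) achieves the lower bound.*

The proof is in Appendix C. There are two regimes.

**Short Documents.** If $Ln_0^{-c}\lesssim\log(1/\pi)$, the loss stays at order $n_0^{-c}$. The plateau in (1) then binds every learner, even with unlimited new human data. This is consistent with the grokking theorem of Dohmatob et al. (2024). Their generator omits unseen contexts, whereas a posterior sample invents labels for them.

**Long Documents.** Otherwise the clean law continues until the loss reaches order $\log(1/\pi)/L$. To hold the loss at a level $\epsilon$ well above the clean curve, the ecosystem needs $e^{\Omega(L\epsilon)}$ synthetic documents per human document.

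## 5 What the Law Requires: Timestamps and Compute

In our protocol, a generator cannot use a human document that has not yet arrived. In a *pooled* corpus, all coins and human documents are drawn first. The ecosystem then writes the synthetic documents, and the learner receives everything shuffled.

**Proposition 5.1 (Timestamps).** *Fix $\pi\le1/2$. There are priors indexed by $T$, and numbers $s=s(T)\to\infty$, with $E_0\le\log s$ and $E^\star\le(\pi+o(1))\log s$. For some ecosystem, every learner has error at least $(1-o(1))\log s$ on the pooled corpus.*

Lechner et al. (2025) give a related separation between adaptive and oblivious adversaries, in total variation.

For the next result, let $s\in[2^d,2^{d+1}]$ be prime and let $\theta$ be uniform in $\mathbb F_s^d$. Human documents are $(a,\langle a,\theta\rangle)$ with $a$ uniform, and synthetic documents are uniform in $\mathbb F_s^{d+1}$. The learning-parity-with-noise (LPN) assumption over large fields (see Ishai et al., 2009) says the following: for fixed $\pi<1$, no polynomial-time algorithm distinguishes this stream from a uniform one with non-negligible advantage.

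**Proposition 5.2 (Compute).** *In this model, $E^\star\le d\log s/N+\log(e/\pi)$. Assume LPN and let $T=\mathrm{poly}(d)$. Then every polynomial-time learner whose models can be evaluated in polynomial time has $E_{test}\ge\log s-1$ for all large $d$.*

Gaussian elimination solves the clean problem, so this collapse is purely computational. In the opposite direction, known list-decoding algorithms give the following.

**Proposition 5.3.** *Consider the kernel model, or bigrams whose label probabilities are all at least some $\kappa>0$. Suppose $N$ exceeds an absolute constant. From the pooled corpus, a polynomial-time algorithm finds, with probability at least $0.9$, a model $q$ with*
$$\mathrm{KL}(p\|q)/L\lesssim\pi^{-1}\log^2(e/\pi)\,\big(n^{-c}+1/L\big).$$

For fixed $\pi$, the better of this bound and the bound $n_0^{-c}$ from the old corpus matches (3). The proofs are in Appendix D.

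## 6 Conclusion

The double scaling law is a general limit on learning from a mostly synthetic corpus. Its first term is the clean learning curve. Its second is the error of the last clean model, capped at a logarithm of the dilution. An optimal learner can therefore recover from severe tail loss at logarithmic cost, while small errors of the old model can persist forever.

These results concern cross-entropy on human text, and hence continuations of human prompts. They do not say that unprompted samples look human. It remains open which natural model classes admit the logarithmic plateau in polynomial time.

## A Proofs of the Upper Bounds (Sections 2 and 3)

Fix $p$. Write $\mathbb E_p$ for expectation over $x\sim p$, and put $r=q_0(x)/p(x)$, so that $\mathbb E_pr\le1$. Define
$$S_p(\eta)=\mathrm{KL}(p\|\eta p+(1-\eta)q_0),\qquad D_p(\eta)=-\mathbb E_p\log(r+\eta).$$

Let $H\subseteq[T]$ be the set of times at which a human document arrives. Given $p$ and $H$, the documents $x_H$ are i.i.d. from $p$. Since each coin is fresh, every learner satisfies
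$$N\,E_{test}(p)=\mathbb E\sum_{t\in H}\log\frac{p(x_t)}{q_t(x_t)}. \tag{7}$$
For a set of indices $A$, put $p(x_A)=\prod_{t\in A}p(x_t)$ and $Q(x_A)=\int p'(x_A)\,d\mu(p')$. The predictions of the clean Bayes learner telescope, so
$$N\,E_{clean}(p)=\mathbb E\log\frac{p(x_H)}{Q(x_H)}. \tag{8}$$

### A.1 Two Lemmas

**Lemma A.1.** *For $0<\eta\le1$:*

1. *$S_p$ is nonincreasing on $[0,1]$, and $S_p(\eta)\le\log(1/\eta)$.*
2. *$S_p(\eta/(1+\eta))-\eta\le D_p(\eta)\le S_p(\eta)$.*
3. *$\mathbb E_p(1-r)_+^2\le8S_p(1/2)$.*
4. *$1-\mathbb E_p\sqrt r\le8S_p(1/2)$.*

*Proof.* (1) The function $S_p$ is convex, nonnegative, and zero at $1$. The mixture in its definition is at least $\eta p$.

(2) We have $D_p(\eta)=S_p(\eta/(1+\eta))-\log(1+\eta)$, and $q_0+\eta p\ge(1-\eta)q_0+\eta p$.

(3) Let $u=(p+q_0)/2$. Then $S_p(1/2)=\int(p\log(p/u)-p+u)$, and the integrand is nonnegative. Where $r\le1$, put $y=(1+r)/2\le1$. There the integrand equals $p(y-1-\log y)$, which is at least $p(1-y)^2/2=p(1-r)^2/8$.

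(4) Since $\sqrt p+\sqrt u\le2(\sqrt p+\sqrt{q_0})$, we have $|\sqrt p-\sqrt u|\ge|\sqrt p-\sqrt{q_0}|/4$. Now use $\mathrm{KL}(p\|u)\ge\int(\sqrt p-\sqrt u)^2$ and $\int(\sqrt p-\sqrt{q_0})^2=2(1-\mathbb E_p\sqrt r)$. ∎

The next lemma says that the softened likelihood $q_0+\varepsilon p$ is hardly more difficult to learn than $p$.

**Lemma A.2.** *Let $x_1,\dots,x_k$ be i.i.d. from $p$. Then*
$$\mathbb E\log\frac{\prod_i(q_0+\varepsilon p)(x_i)}{\int\prod_i(q_0+\varepsilon p')(x_i)\,d\mu(p')}\le\mathbb E\log\frac{p(x_{[k]})}{Q(x_{[k]})}+k\min\Big\{\bar\omega,\frac1e\Big\}.$$

*Proof.* Assume that the right side is finite. Let $\omega=\varepsilon p/(q_0+\varepsilon p)$. Given the sample $x$, form a random set $A\subseteq[k]$ by including each $i$ independently with probability $\omega(x_i)$. Expanding the product gives
$$\frac{\int\prod_i(q_0+\varepsilon p')(x_i)\,d\mu(p')}{\prod_i(q_0+\varepsilon p)(x_i)}=\mathbb E\Big[\frac{Q(x_A)}{p(x_A)}\,\Big|\,x\Big].$$
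Put $\Lambda_A=\log(p(x_A)/Q(x_A))$. By Jensen's inequality, the left side of the lemma is at most $\mathbb E\Lambda_A$. If $\bar\omega=1$, then $A=[k]$ and we are done.

Otherwise, condition on $A$ and $x_A$. The remaining points are i.i.d. with density $p(1-\omega)/(1-\bar\omega)\le p/(1-\bar\omega)$. Since $Q(x_{[k]})$ integrates over those points to $Q(x_A)$,
$$\mathbb E\big[e^{\Lambda_A-\Lambda_{[k]}}\,\big|\,A,x_A\big]=\mathbb E\Big[\frac{Q(x_{[k]})}{Q(x_A)\,p(x_{A^c})}\,\Big|\,A,x_A\Big]\le(1-\bar\omega)^{-|A^c|}.$$
Apply Jensen's inequality again, and use $\mathbb E|A^c|=k(1-\bar\omega)$:
$$\mathbb E\Lambda_A-\mathbb E\Lambda_{[k]}\le k(1-\bar\omega)\log\frac1{1-\bar\omega}\le k\min\Big\{\bar\omega,\frac1e\Big\}.\qquad∎$$

### A.2 Proof of Proposition 3.1

Since $h_t\ge\lambda\int p'd\mu_t$, each normalizing constant in (6) is at most $1+\varepsilon/\lambda$. Each multiplier is at least $1$, so those at synthetic times can be dropped. Almost surely, no update at a human time is skipped. As $\mu_{T+1}$ has mass one,
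$$\int\prod_{t\in H}\Big(1+\frac{\varepsilon p'(x_t)}{h_t(x_t)}\Big)d\mu(p')\le e^{T\varepsilon/\lambda}.$$
Multiply by $\prod_{t\in H}h_t(x_t)$ and use $h_t\ge q_0$ on the left:
$$\prod_{t\in H}h_t(x_t)\ge e^{-T\varepsilon/\lambda}\int\prod_{t\in H}(q_0+\varepsilon p')(x_t)\,d\mu(p').$$
The right side does not involve the synthetic documents. It follows that
$$\sum_{t\in H}\log\frac{p(x_t)}{q_t(x_t)}\le|H|\log(1+\lambda)+\frac{T\varepsilon}\lambda+\sum_{t\in H}\log\frac{p(x_t)}{(q_0+\varepsilon p)(x_t)}+\log\frac{\prod_{t\in H}(q_0+\varepsilon p)(x_t)}{\int\prod_{t\in H}(q_0+\varepsilon p')(x_t)\,d\mu(p')}.$$
Apply Lemma A.2 conditionally on $H$. Then take expectations, use (7), (8) and $\mathbb E|H|=N$, and divide by $N$. ∎

### A.3 Proof of the Upper Bounds in Theorem 2.1

Since $E_0<\infty$, Proposition 3.1 applies to $\mu$-almost every $p$.

For (B), take $\lambda=1$ and $\varepsilon=\pi$. The excess over $E_{clean}(p)$ is at most $S_p(\pi)+1/e+\log2+1\le S_p(\pi)+2.1$.

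For (A), fix $\lambda\in(0,1]$, and put $\eta=\pi\lambda\le1/2$ and $\varepsilon=\eta^2$. Then $\omega=\eta^2/(r+\eta^2)$. Expanding the square gives
$$\frac{(r+\eta)^2}{r+\eta^2}\le r+2\eta+\omega.$$
Take logarithms and expectations, using $\log y\le y-1$ and $\mathbb E_pr\le1$:
$$D_p(\eta^2)\le2D_p(\eta)+2\eta+\bar\omega.$$

If $r\le1/4$, then $\omega\le1/(1+4r)\le1-2r\le(1-r)^2$. If $r>1/4$, then $\omega\le4\eta^2\le2\eta$. Lemma A.1 therefore gives $\bar\omega\le8S_p(\eta)+2\eta$. Substituting in Proposition 3.1,
$$E_{test}(p)-E_{clean}(p)\le2S_p(\eta)+2\eta+2\bar\omega+\lambda+\eta\le18S_p(\eta)+7\eta+\lambda\le18\big(S_p(\pi\lambda)+\lambda\big). \tag{9}$$
Average over $p$ and optimize $\lambda$. ∎

### A.4 Proof of Theorem 3.2

Keep a probability distribution $W_t$ on subsets $A\subseteq[t-1]$, starting from $W_1(\emptyset)=1$. Predict $q_t=\sum_AW_t(A)\,\mathcal A(x_A)$, and update by
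$$W_{t+1}(A)=(1-\pi)W_t(A),\qquad W_{t+1}(A\cup\{t\})=\pi W_t(A)\frac{\mathcal A(x_A)(x_t)}{q_t(x_t)}.$$
If $q_t(x_t)\in\{0,\infty\}$, replace the ratio by $1$. We may assume $E_{\mathcal A}(p)<\infty$, and then this almost surely never happens at a human time.

The update preserves total mass, so $W_{T+1}(H)\le1$. Taking logarithms,
$$\sum_{t\in H}\log\frac{\mathcal A(x_{H\cap[t-1]})(x_t)}{q_t(x_t)}\le|H|\log\frac1\pi+(T-|H|)\log\frac1{1-\pi}.$$
The right side has expectation at most $N\log(e/\pi)$. Apply (7) to both learners. ∎

## B Proofs of the Lower Bounds (Section 2)

If the generator is fixed and independent of $p$, the clean learner can simulate the polluted stream. Hence $E^\star\ge E_{clean}$.

Now consider ecosystems that choose their generator once, before time $1$. Let $V$ be the supremum, over these ecosystems, of the infimum of $\mathbb E\,\mathrm{KL}(p\|q_t)$ over all learners and all times. Then $V\le E^\star\le E_0$.

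**Lemma B.1 (Decoys).** *Write $\mu=\sum_{j=1}^Mw_j\mu_j$ as a mixture of priors, and draw $p_j\sim\mu_j$ independently. Let $G\subseteq[M]$. Suppose a density $m$, determined by $p_1,\dots,p_M$, satisfies $m\ge\pi p_j$ for all $j\in G$. Then*
$$V\ge\sum_{j\in G}w_j\,\mathbb E\,\mathrm{KL}(p_j\|\hat p)\ge\sum_{j\in G}w_j\,\mathbb E\,\mathrm{KL}\big(p_j\,\|\,\mathbb E[\hat p\mid p_j]\big),\qquad\hat p:=\frac{\sum_{j\in G}w_jp_j}{\sum_{j\in G}w_j}.$$

*Proof.* Draw $J\sim w$ independently and set $p=p_J$, which has law $\mu$. The ecosystem realizes this joint law by sampling $J$ and the other $p_j$ given $p$. If $J\in G$, it uses the generator $(m-\pi p_J)/(1-\pi)$. Otherwise it uses $q_0$.

Given $p_1,\dots,p_M$ and $J\in G$, the stream is i.i.d. from $m$ whatever the value of $J$. So $q_t$ is conditionally independent of $J$, and its conditional expected loss is smallest for $q_t=\hat p$. The loss on $\{J\notin G\}$ is nonnegative. This proves the first inequality, and the second is convexity of KL. ∎

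### B.1 Proof of (C) and of the Lower Bound in (B)

Take $M=K$, $\mu_j=\mu$, $w_j=1/K$, $G=[K]$, and
$$m=\pi\sum_jp_j+(1-K\pi)q_0.$$
The generator is a mixture of $q_0$ and the $K-1$ decoys, which are independent of $p$. Since $\mathbb E[\hat p\mid p_j]=p_j/K+(1-1/K)q_0$, it forces error at least $S(1/K)$.

Moreover, $p/K+(1-1/K)q_0\le(K\pi)^{-1}(\pi p+(1-\pi)q_0)$, and $(K\pi)^{-1}\le3/2$. Hence
$$V\ge S(1/K)\ge\max\{S(1/2),\ S(\pi)-\log(3/2)\}.\qquad∎ \tag{10}$$

### B.2 Proof of the Lower Bound in (A)

We show that $\Phi(\pi)\le92V$. If $V=0$, then (10) gives $p=q_0$ almost surely, so $\Phi(\pi)=0$. Otherwise put $\lambda=36V$. If $\lambda>1$, then
$$\Phi(\pi)\le S(\pi)+1\le V+1.41\le52V.$$
So assume $\lambda\le1$, and let $M=\lfloor1/(\pi\lambda)\rfloor\ge2$. We will hide the truth among about $M$ decoys. This can be far more than $1/\pi$, because the decoys share most of their mass.

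*Stratification.* Let $\xi(p)=\int(p-\tfrac32q_0)_+$. Since
$$\tfrac98(1-r)^2-(1-\tfrac32r)=\tfrac18(1-3r)^2\ge0,$$
Lemma A.1 and (10) give $\mathbb E\,\xi(p)\le9S(1/2)\le\lambda/4$.

Cut $\mu$ into $M$ slices of equal mass in increasing order of $\xi$, splitting atoms if necessary. Thus $\mu=M^{-1}\sum_j\mu_j$. For $j<M$ we have $\xi(p_j)\le\mathbb E_{\mu_{j+1}}\xi$ almost surely. Consequently
$$\int\max_{j<M}p_j\ \le\ \frac32+\sum_{j<M}\xi(p_j)\ \le\ \frac32+M\,\mathbb E\,\xi(p)\ \le\ \frac32+\frac1{4\pi}\ \le\ \frac1\pi .$$

*The first $M-1$ slices.* Apply Lemma B.1 with $G=[M-1]$ and $m$ proportional to $\max_{j<M}p_j$. Here $\mathbb E[\hat p\mid p_j]\le(q_0+p_j/M)/(1-1/M)$. Using $(1-x)\log(1-x)\ge-x$, we get
$$V\ge\frac1M\sum_{j<M}\mathbb E_{\mu_j}D_p(1/M)-\frac1M. \tag{11}$$

*The last slice.* Apply Lemma B.1 to two components: $\mu_M$, with weight $1/M$, and the average of the other slices. Put both in $G$ and let $m$ be the average of the two draws, which is allowed because $\pi\le1/2$. Keeping only the term of $\mu_M$ gives
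$$V\ge\frac1M\,\mathbb E_{\mu_M}D_p(1/M). \tag{12}$$

Add (11) and (12), and use Lemma A.1 together with $1/(M+1)\le\pi\lambda$:
$$2V\ge S\Big(\frac1{M+1}\Big)-\frac2M\ge S(\pi\lambda)-\frac2M.$$
Finally, $1/M\le\tfrac32\pi\lambda\le\tfrac34\lambda$. Therefore
$$\Phi(\pi)\le S(\pi\lambda)+\lambda\le2V+\tfrac52\lambda=92V.\qquad∎$$

### B.3 Proof of Corollary 2.2

We use the redundancy-capacity theorem (see Merhav and Feder, 1998). For a compact family of laws on a finite set, $\min_Q\max_P\mathrm{KL}(P\|Q)$ equals the largest Bayes risk, and is attained by the mixture under a maximizing prior.

Apply this to the joint law of the coins and the human documents. By (7) and (8), the clean minimax error is the largest clean Bayes error over priors on $\mathcal P$, and one Bayes learner achieves it uniformly over $\mathcal P$.

Run (6) with that prior, and with a nearly optimal $q$ in place of $q_0$. We may take $q$ of full support at arbitrarily small cost. Then (9) gives the upper bound.

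For the lower bound, put $\eta=\pi\lambda$ and $u=(1-\eta)q$. The function
$$(u,\eta)\mapsto\mathrm{KL}(p\|\eta p+u)+\eta/\pi$$
is convex and lower semicontinuous on the compact convex set $\{u\ge0,\ \sum_xu(x)=1-\eta,\ 0\le\eta\le\pi\}$. By the minimax theorem, the plateau in the corollary equals the supremum, over priors, of the minimum of this function's average. Restricting $q$ to be the prior mean can only increase that minimum, and gives (4). Theorem 2.1, applied to each prior, finishes the proof. ∎

## C Proof of Theorem 4.1

**The Clean Term.** Let $\ell(k)$ be the Bayes excess loss on one token after $k\ge1$ human tokens. We claim that $\ell(k)\asymp k^{-c}$.

In the kernel model, the posterior variances are $v_i(k)=1/(i^\beta+k)$. Hence $\ell(k)=\frac12\sum_i\log(1+v_i(k))\asymp k^{-c}$.

For bigrams, an unseen context costs a positive constant. So
$$\ell(k)\gtrsim\sum_iz_i(1-z_i)^k\ge\frac12\sum_{z_i\le1/(2k)}z_i\asymp k^{-c}.$$
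For the upper bound, use $\mathbb E[1/(1+\mathrm{Bin}(k,z))]\le1/((k+1)z)$. With Jensen's inequality, this shows that the add-one estimator has loss at most $(|\mathcal Y|-1)/(j+1)$ on a context seen $j$ times. Using the same bound for the number of occurrences of each context gives $\ell(k)\lesssim\sum_i\min\{z_i,1/k\}\asymp k^{-c}$.

By the chain rule, the loss on one document after $j\ge1$ human documents is
$$\sum_{k=jL}^{jL+L-1}\ell(k)\asymp L(jL)^{-c}.$$
In particular, $E_{clean}\le E_0\asymp Ln_0^{-c}$. Summing over human times gives $NE_{clean}\lesssim L^{1-c}\,\mathbb E|H|^{1-c}\le L^{1-c}N^{1-c}$, that is, $E_{clean}\lesssim Ln^{-c}$.

At any time, the expected number of available human documents is at most $T_0+N$. Jensen's inequality therefore gives $E_{clean}\gtrsim L(n_0+n)^{-c}$. Altogether,
$$E_{clean}\asymp L(n_0+n)^{-c}.$$
The upper bound of the theorem now follows from Theorem 2.1(A) and (5).

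**The Plateau.** Let $p,p'$ be independent posterior draws, and put $\rho=\mathbb E\int\sqrt{pp'}$. All expectations now include the old corpus. By the Cauchy–Schwarz and Jensen inequalities, $\mathbb E\sqrt r=\mathbb E\int\sqrt{pq_0}\le\sqrt\rho$.

Put $b=\min\{\log(1/\rho),\log K\}$. Jensen's inequality gives
$$S(1/K)\ge-2\log\mathbb E\sqrt{1/K+r}\ge-2\log\big(K^{-1/2}+\sqrt\rho\big)\ge b-2\log2 .$$
Lemma A.1 gives $S(1/K)\ge S(1/2)\ge(1-e^{-b/2})/8$. Together these imply $S(1/K)\gtrsim b$. Since $\log K\ge\frac12\log(1/\pi)$, it remains to show that $\log(1/\rho)\gtrsim Ln_0^{-c}$.

In the kernel model,
$$\rho=\mathbb E\,e^{-L\|\theta-\theta'\|^2/8}=\prod_i\big(1+Lv_i(n_0)/2\big)^{-1/2}.$$
Since $Lv_i(n_0)\le1$ and $\sum_iv_i(n_0)\asymp n_0^{-c}$, the claim follows.

For bigrams, let $\Delta_i=1-\sum_y\sqrt{\theta_i(y)\theta_i'(y)}\in[0,1]$. Then
$$\int\sqrt{pp'}=\Big(1-\sum_iz_i\Delta_i\Big)^L\le\exp\Big(-L\sum_iz_i\Delta_i\Big).$$
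Let $I=\{i:z_i\le1/(2n_0)\}$, and let $U_i$ indicate that context $i$ is absent from the old corpus. For $i\in I$, we have $Lz_i\le1$ and $\mathbb EU_i\ge1/2$. Given the corpus, the $\Delta_i$ with $U_i=1$ are independent, with a common mean $\bar\Delta>0$ that depends only on $\nu$.

We use two facts. First, $\mathbb Ee^{-aY}\le e^{-a\mathbb EY/2}$ whenever $a,Y\in[0,1]$. Second, multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Thus the expectation of a product of nonnegative nondecreasing functions of distinct counts is at most the product of their expectations. These facts give
$$\rho\le\mathbb E\prod_{i\in I}e^{-\bar\Delta Lz_iU_i/2}\le\prod_{i\in I}\mathbb E\,e^{-\bar\Delta Lz_iU_i/2}\le\exp\Big(-\frac{\bar\Delta L}8\sum_{i\in I}z_i\Big).$$
Since $\sum_{i\in I}z_i\asymp n_0^{-c}$, the claim follows. The generator of Theorem 2.1(C) forces error at least $\max\{E_{clean},S(1/K)\}$, which completes the proof. ∎

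## D Proofs for Section 5

### D.1 Proof of Proposition 5.1

Choose a prime $s\in[T^3,2T^3]$, and put $d=\lceil\pi^2T+T^{2/3}\rceil$. A document is a vector $(a,y_1,\dots,y_s)\in\mathbb F_s^{s+1}$. For $j\in[s]$ and a polynomial $f$ of degree less than $d$, let $p_{j,f}$ be uniform on $\{y_j=f(a)\}$. The prior is uniform over the pairs $(j,f)$.

The uniform model has error $\log s$, so $E_0\le\log s$. By (8), $NE_{clean}$ is at most the entropy $(d+1)\log s$ of the prior. Theorem 3.2 then gives $E^\star\le(\pi+o(1))\log s$.

For the pooled corpus, consider the following auxiliary experiment. Independently draw uniform polynomials $f_1,\dots,f_s$, uniform points $a_1,\dots,a_T$, Bernoulli$(\pi)$ bits $b_{tj}$, and a uniform index $J$. Put $y_{tj}=f_j(a_t)$ if $b_{tj}=1$, and draw $y_{tj}$ uniformly otherwise. Set $p=p_{J,f_J}$, and call document $t$ human if $b_{tJ}=1$.

By Hoeffding's inequality and a union bound, the following holds with probability $1-o(1)$. The $a_t$ are distinct, and each $j\ne J$ has $b_{tj}=b_{tJ}=1$ for at most $d$ values of $t$. On this event, given $J$, $f_J$, $(a_t)$ and $(b_{tj})$, the coordinates $j\ne J$ of the human documents are independent and uniform.

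So the law of $p$, the coins and the human documents is within $o(1)$ in total variation of the required law. Let the ecosystem draw the synthetic documents from their conditional law in the auxiliary experiment. The law of $p$ and the full corpus is then within $o(1)$ of the auxiliary law.

In the auxiliary experiment, $J$ is independent of the polynomials and of the learner's output $q$. For a nonempty $B\subseteq[s]$, let $\hat p_B$ be the average of $p_{j,f_j}$ over $j\in B$. A draw from $p_{j,f_j}$ satisfies on average at most two of the equations $y_i=f_i(a)$. By Jensen's inequality,
$$\frac1{|B|}\sum_{j\in B}\mathrm{KL}(p_{j,f_j}\|q)\ge\frac1{|B|}\sum_{j\in B}\mathrm{KL}(p_{j,f_j}\|\hat p_B)\ge\log\frac{|B|}2.$$
Hence, for fixed $\gamma\in(0,1)$, at most $2s^{1-\gamma}$ indices $j$ have $\mathrm{KL}(p_{j,f_j}\|q)\le(1-\gamma)\log s$. The error therefore exceeds $(1-\gamma)\log s$ with probability $1-o(1)$, in both experiments. Errors are nonnegative and $\gamma$ is arbitrary, so the claim follows. ∎

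### D.2 Proof of Proposition 5.2

The prior has entropy $d\log s$, so the upper bound follows from (8) and Theorem 3.2.

Let $u$ be the uniform distribution, so that $\mathrm{KL}(p\|u)=\log s$. Suppose an efficient learner has $E_{test}<\log s-1$. Choose $t$ uniformly in $[T]$ and put $F=\max\{0,\log(q_t/u)\}$. Then
$$0\le F\le(d+1)\log s,\qquad\mathbb E\,\mathbb E_pF\ge1,\qquad\mathbb E_uF\le1/e,$$
where the last bound uses $\log y\le y/e$.

For a fresh uniform document $x'$, it follows that $\mathbb E[F(x_t)-F(x')]\ge\pi(1-1/e)$. On a uniform stream, this expectation is zero. Accepting with probability
$$\frac12+\frac{F(x_t)-F(x')}{2(d+1)\log s}$$
therefore distinguishes the two streams with inverse-polynomial advantage. ∎

### D.3 Proof of Proposition 5.3

We use two published results.

- **Charikar et al. (2017, Proposition B.1).** Take $j$ i.i.d. vectors in $\mathbb R^D$ with mean $u$ and covariance at most $\tau^2I$. With probability $1-e^{-\Omega(j)}$, some subset of at least half of them has empirical second moment about $u$ at most $O(\tau^2(1+D/j))\,I$.
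- **Diakonikolas et al. (2020, main theorem of Section 3.1).** Let $\alpha<1/2$. Suppose a point set has a subset of relative size at least $\alpha$ with covariance at most $\sigma^2I$ and mean within $\sigma$ of $u$. A polynomial-time algorithm returns $O(\alpha^{-2})$ vectors, one of which is within $O(\sigma\alpha^{-1/2}\log(1/\alpha))$ of $u$.

Let $k=\lceil n^{1/\beta}\rceil$, and map each document to a vector of dimension $O(k)$. In the kernel model, use the first $k$ coordinates of its average token. For bigrams, use the count of each pair $(i,y)$ with $i\le k$, divided by $L\sqrt{z_i}$. For human documents, this vector has covariance at most $I/L$. Its mean $u$ is $(\theta_i)_{i\le k}$ or $(\sqrt{z_i}\,\theta_i)_{i\le k}$, respectively.

With probability $1-e^{-\Omega(N)}$ there are at least $N/2$ human documents. The two results, with $\alpha=\pi/4$, then give a list containing a vector $\hat u$ with
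$$\|\hat u-u\|^2\lesssim\frac{\log^2(e/\pi)}\pi\cdot\frac{1+k/N}L\lesssim\frac{\log^2(e/\pi)}\pi\Big(\frac1L+n^{-c}\Big).$$

Turn each vector in the list into a token distribution. In the kernel model, pad it with zeros. For bigrams, project $\hat u_i/\sqrt{z_i}$ onto the probability vectors with entries at least $\kappa$, and use uniform labels for $i>k$.

The good candidate has loss $O(\|\hat u-u\|^2+k^{1-\beta})$ per token. For bigrams, this follows from $\mathrm{KL}\le\chi^2$. In the kernel model, it holds with probability $0.95$, by Markov's inequality applied to $\sum_{i>k}\theta_i^2$. Finally, $k^{1-\beta}\le n^{-c}$, and the uniform mixture of the resulting document distributions adds $O(\log(e/\pi))$ nats per document. ∎
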